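\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ext}{\mathbb{O}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Scalable Linear Output Synchronization of Identical Discrete-Time Agents With Inexactly Known Disturbance Frequencies: The Optimal Attenuation per Exchanged Scalar}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scalable protocols can exactly reject disturbances of known frequencies. This paper asks what remains achievable when the frequencies are only known to lie in a set occupying a fraction $\alpha\in(0,1)$ of the unit circle. We consider identical discrete-time agents with $p$ outputs, and linear time-invariant protocols that exchange $q$ scalars and synchronize on every fixed graph with a spanning tree. Over graphs with mixing factor at most $r$, the worst-case fraction of an output disturbance that remains as disagreement is at least $\gamma^{1+q/p}/r$, whatever the protocol order. Here $\gamma=\gamma(r,\alpha)$ is given by one trigonometric equation. The rate $\gamma^{q/p}$ is attained for stabilizable, detectable, weakly unstable, right-invertible agents without zeros in the frequency set. For single-input single-output minimum-phase agents of relative degree one, whose poles on the unit circle are simple and outside that set, the bound is tight within the factor $1+2r^{q+1}$. If such agents are also Schur stable, dropping scalability changes the optimum for narrow sets from order $\alpha^{q+1}$ to order $r^{(q+1)/\alpha}$.
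\end{abstract}

\section{Introduction}

A protocol for a multi-agent system (MAS) is called scalable, or scale-free, if it synchronizes the agents on every network with a directed spanning tree, regardless of its size. Such protocols avoid the loss of stability that other designs suffer as the network grows \cite{fragile}. Many of them rely on localized information exchange, in which neighbors share some protocol variables \cite{book}.

Liu, Zhang, Saberi and Stoorvogel \cite{source} showed that scalable linear protocols achieve exact output synchronization of discrete-time agents under disturbances and measurement noise with known frequencies. In practice a frequency is known only up to a tolerance. We ask how much disagreement this tolerance must cause, and how much of it each additional exchanged scalar can remove.

Earlier work treats related questions. For a single feedback loop, attenuation over a band is limited by Bode and Poisson integrals \cite{FL,SH}. For continuous-time MAS, scale-free protocols handle process disturbances without frequency information by $H_\infty$ almost synchronization \cite{almost} or by adaptive gains \cite{coherent}. Lower bounds on disagreement under white noise are known for lattice networks \cite{BJMP,TMSB}, and synchronization to periodic trajectories is known to be fragile under transmission delays \cite{BM}.

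The closest constructions come from dynamic average consensus \cite{tutorial}, where each agent measures its own signal. Van Scoy, Freeman and Lynch \cite{VFL} track band-limited signals using a predictor followed by averaging stages. Each stage costs one exchanged scalar and multiplies the error by the mixing factor $r$, even on switching graphs. Cascades of consensus filters also appear in \cite{FG,SMSFG}, and serial connections are used for scalable stability in \cite{HT}. To our knowledge, the best attenuation for a given number of exchanged scalars has not been determined.

In this paper we treat linear time-invariant protocols for identical agents on fixed graphs. The answer is governed by a number $\gamma<r$ that depends on the frequency set only through its measure $\alpha$. For narrow sets,
\[
\gamma\sim\frac{\pi r\alpha}{2(1-r^2)}\qquad(\alpha\to0).
\]
Theorem \ref{thm:lower} gives the lower bound $\gamma^{1+q/p}/r$ for every agent model. Theorem \ref{thm:general} attains the rate $\gamma^{q/p}$ under Assumption \ref{ass1}. It does so by extending the protocol of \cite{source} while preserving its exact rejection of the nominal frequencies. A variant that uses no value of $r$ attains at least one quarter of the optimal exponent for all $r$ simultaneously. For the single-input single-output agents of Assumption \ref{ass2}, Theorem \ref{thm:siso} determines the optimum within the factor $1+2r^{q+1}$, and determines exactly a mean-square optimum on a family of circulant graphs. Theorem \ref{thm:price} quantifies the cost of requiring scalability.

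Several tools are classical: conformal mapping in robust control \cite{KT}, harmonic measure estimates \cite{Ransford}, and extremal properties of rational functions with prescribed poles \cite{Walsh}. The idea of combining a predictor with a cascade is taken from \cite{VFL}. The main new step is a geometric mean over the poles of the closed loop, regarded as a function of the graph eigenvalue. It reduces an arbitrary protocol, with arbitrarily coupled messages, to one analytic function with values in a half-plane.

\subsection*{Notations}

We write $\ii=\sqrt{-1}$ and $\Ext=\{|z|>1\}\cup\{\infty\}$. An \emph{FIR filter} is a real polynomial in the unit delay $z^{-1}$. A function $e$ is \emph{symmetric} if $e(\bar z)=\overline{e(z)}$.

A graph $\G$ on $N\geq2$ nodes has weights $a_{ij}\geq0$, with $a_{ii}=0$, and local bounds $\bar d_{\rm in}(i)\geq\sum_ja_{ij}$. As in \cite{source}, let
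\[
d_{ij}=\frac{a_{ij}}{1+\bar d_{\rm in}(i)}\quad(j\neq i),\qquad d_{ii}=1-\sum_{j\neq i}d_{ij}.
\]
The matrix $D=[d_{ij}]$ is row stochastic with positive diagonal. Every such matrix arises in this way, by taking $a_{ij}=d_{ij}/d_{ii}$ and $\bar d_{\rm in}(i)=\sum_ja_{ij}$. Let $\bar D$ be the map induced by $D$ on $\C^N/\operatorname{span}\one$. If $\G$ has a directed spanning tree, all eigenvalues of $\bar D$ lie in the open unit disc.

If $\G$ is strongly connected, let $\nu$ be the stationary distribution of $D$. The \emph{disagreement} of $v=(v_1,\ldots,v_N)$ is
\[
\|v\|_\G=\min_c\Big(\sum_i\nu_i\|v_i-c\|^2\Big)^{1/2}.
\]
This is a Hilbert space norm on the quotient. The induced norm of $\bar D$ is the \emph{mixing factor} of $\G$. It is less than one, by the equality case of Jensen's inequality.

\begin{definition}
For $0<r<1$, $\mathbb{G}_r$ is the set of strongly connected graphs, of any size, with mixing factor at most $r$.
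\end{definition}

For $0<\rho<1$, let $\G_{N,\rho}$ be the graph with $D=\rho Z_N+(1-\rho)\one\one^{\mathsf T}/N$, where $Z_N$ is the cyclic shift. Its mixing factor is $\rho$. Its nonconstant Fourier vectors are eigenvectors with eigenvalues $\rho e^{2\pi\ii l/N}$, $0<l<N$.

\section{The limit of scalable attenuation with inexactly known frequencies}

\subsection{Problem formulation}

Consider the non-introspective agents
\begin{equation}\label{agent}
x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad y_i(k)=Cx_i(k)+w_i(k),
\end{equation}
with $x_i\in\R^n$ and $y_i\in\R^p$. In complex notation the disturbances are
\begin{equation}\label{dist}
w_i(k)=z^k\bar w_i,\qquad z\in\Omega,\quad \bar w_i\in\C^p.
\end{equation}
The known set $\Omega$ is a closed subset of the unit circle, invariant under conjugation, of length $2\pi\alpha$ with $0<\alpha<1$. The frequency $z$ and the amplitudes are unknown.

\begin{remark}
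The model of \cite{source} has terms $E\omega_i$ in the state equation and $G\omega_i$ in the output. If $\omega_i(k)=z^k\bar\omega_i$ and $z$ is not an eigenvalue of $A$, subtracting $(zI-A)^{-1}E\omega_i$ from the state gives \eqref{agent} with $w_i=(C(zI-A)^{-1}E+G)\omega_i$. Thus $w_i$ is the open-loop effect of process disturbance and measurement noise. Our lower bounds assume that this effect can have any direction in $\C^p$.
\end{remark}

Agent $i$ sends a message $\eta_i\in\R^q$, $q\geq0$, and receives
\[
\zeta_i=\sum_jd_{ij}(y_i-y_j),\qquad \hat\zeta_i=\sum_jd_{ij}(\eta_i-\eta_j).
\]
A \emph{protocol with $q$ scalars} is a real system $\K$ of any finite order, common to all agents, of the form
\begin{equation}\label{protocol}
\left\{\begin{aligned}
x_{i,c}(k+1)&=A_cx_{i,c}(k)+B_c\zeta_i(k)+C_c\hat\zeta_i(k),\\
u_i(k)&=F_cx_{i,c}(k)+G_c\zeta_i(k)+H_c\hat\zeta_i(k),\\
\eta_i(k)&=M_cx_{i,c}(k).
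\end{aligned}\right.
\end{equation}
This is the class used in \cite[Problem 1]{source}, with feedthrough to $u_i$ allowed. The protocol \emph{synchronizes on} $\G$ if, for $w=0$ and all initial states, $y_i-y_j\to0$ for all $i,j$. It is \emph{scalable} if it synchronizes on every graph with a directed spanning tree.

If $\K$ synchronizes on every graph in $\mathbb{G}_r$, its \emph{residual} is
\[
J_r(\K)=\sup\Big\{\limsup_{k\to\infty}\|y(k)\|_\G:\ \G\in\mathbb{G}_r,\ z\in\Omega,\ \|\bar w\|_\G\leq1\Big\}.
\]
For $p=1$ we also use a mean-square residual on the graphs $\G_{N,r}$. With independent amplitudes $\bar w_i$ of mean zero and variance one, let
\[
M_r(\K)^2=\sup_{z\in\Omega}\ \limsup_{N\to\infty}\ \lim_{k\to\infty}\mathbb{E}\,\|y(k)\|_{\G_{N,r}}^2.
\]
Neither quantity depends on the initial states.

\begin{problem}
Determine the infima $J_r^*(q)$ and $M_r^*(q)$ of $J_r(\K)$ and $M_r(\K)$ over all scalable protocols with $q$ scalars.
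\end{problem}

The parameter $r$ selects the graphs on which performance is evaluated. Synchronization is required on all graphs with a spanning tree.

\subsection{Lower bound for all scalable protocols}

Put
\[
a=\frac{1+r^2}{2r},\qquad b=\frac{1-r^2}{2r},
\]
so that $a>1$ and $a+b=1/r$. Define $\beta\in(0,\pi/2)$ and $\gamma=\gamma(r,\alpha)$ by
\begin{equation}\label{gamma}
\boxed{\ \tan\beta\,\tan\frac{\alpha\beta}{2}=\frac{1-r^2}{1+r^2},\qquad \gamma=\frac{2r\cos\beta}{1+r^2}.\ }
\end{equation}
The left side of the first equation increases from $0$ to $\infty$, so $\beta$ is unique. The identity $1/\cos\beta=1+\tan\beta\tan(\beta/2)$ and convexity of the tangent give
\begin{equation}\label{gammabounds}
a+\frac b\alpha\ \leq\ \frac1\gamma=a+b\,\frac{\tan(\beta/2)}{\tan(\alpha\beta/2)}\ \leq\ a+\frac{4b}{\pi\alpha}.
\end{equation}
In particular $\gamma<r$. As $\alpha\to0$ we have $\beta\to\pi/2$, and hence $\gamma\sim\pi\alpha/(4b)$.

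For designs that do not use $r$, define
\[
\kappa_*=\frac12\Big(\frac1{\sin(\pi\alpha/2)}-1\Big),\qquad \hat\gamma=\frac{r}{1+\kappa_*(1-r)}.
\]
We have $1/\hat\gamma=1+(1+\kappa_*)(a+b-1)$ and $1+\kappa_*\geq1/(\pi\alpha)$. Bernoulli's inequality gives $\hat\gamma^{-4}\geq a+4b/(\pi\alpha)$, so
\begin{equation}\label{four}
\hat\gamma^{\,4}\leq\gamma\qquad\text{for all }r,\alpha\in(0,1).
\end{equation}

The three lemmas below are proved in the appendices.

\medskip\noindent\textbf{Step 1: Reducing the network to its modes}

An agent together with its protocol is a strictly proper system $(\A,\mathcal B,\mathcal C)$ from $(\zeta_i,\hat\zeta_i)$ to $(Cx_i,\eta_i)$. Denote its transfer matrix by $L(z)$, and the lower right $q\times q$ block of $L$ by $L_{22}$. Throughout, $\lambda$ stands for an eigenvalue of $D$, and
\[
\mu=1-\lambda,\qquad \A_\lambda=\A+\mu\mathcal B\mathcal C.
\]
In mode $\lambda$, the transfer matrix $T(z,\lambda)$ from $w$ to $y$ is the upper left $p\times p$ block of $(I-\mu L(z))^{-1}$. Schur complement identities give
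\begin{equation}\label{dets}
\det(zI-\A_\lambda)=\det(zI-\A)\det(I-\mu L),\qquad
\det T=\frac{\det(I-\mu L_{22})}{\det(I-\mu L)}.
\end{equation}

\begin{lemma}\label{lem:modes}\
\begin{enumerate}
\item[(a)] If $\A_\lambda$ is Schur stable for all $|\lambda|\leq r$, then $\K$ synchronizes on $\mathbb{G}_r$ and
\[
J_r(\K)=\sup_{\G\in\mathbb{G}_r,\,z\in\Omega}\|T(z,\bar D)\|\leq\max_{z\in\Omega,\,|\lambda|=r}\|T(z,\lambda)\|.
\]
If $\A_\lambda$ is Schur stable for all $|\lambda|<1$, then $\K$ is scalable.
\item[(b)] Let $\lambda_l=\rho e^{2\pi\ii l/N}$, $0<l<N$. If $\K$ synchronizes on $\G_{N,\rho}$, then $T(\cdot,\lambda_l)$ has no pole in $|z|\geq1$. If $\K$ synchronizes on $\mathbb{G}_r$ and $\rho=r$, then $\|T(z,\lambda_l)\|\leq J_r(\K)$ for $z\in\Omega$. For $p=1$, the innermost limit in the definition of $M_r$ equals $N^{-1}\sum_{l=1}^{N-1}|T(z,\lambda_l)|^2$.
\end{enumerate}
\end{lemma}

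\medskip\noindent\textbf{Step 2: Optimizing over the graph eigenvalue}

For $t_1,\ldots,t_m\neq1$ with $|t_j|\leq1/r$, let
\begin{equation}\label{blaschke}
Q(\lambda)=\prod_{j=1}^m(1-\lambda t_j),\qquad
\Phi(\lambda)=\prod_{j=1}^m\frac{\lambda-r^2\bar t_j}{r(1-\lambda t_j)}.
\end{equation}
Then $|\Phi|=1$ on $|\lambda|=r$. Also $|\Phi(1)|>1$ if all $|t_j|<1/r$, because
\begin{equation}\label{mobius}
|1-r^2t|^2-r^2|1-t|^2=(1-r^2)(1-r^2|t|^2).
\end{equation}
Let $\|\cdot\|_\infty$ and $\|\cdot\|_2$ denote the supremum and the root mean square on $|\lambda|=r$.

\begin{lemma}\label{lem:rational}
Let $\mathcal R_q$ be the set of functions $R=g/Q$ with $g$ a polynomial of degree at most $q<m$ and $R(1)=1$.
\begin{enumerate}
\item[(a)] Every $R\in\mathcal R_q$ satisfies $r^{m-q}\|R\|_\infty\geq1/|\Phi(1)|$.
\item[(b)] If all $|t_j|<1/r$, then
\[
R_\infty(\lambda)=\frac{\Phi(\lambda)-\Phi(0)}{\lambda(\Phi(1)-\Phi(0))}\in\mathcal R_{m-1},\qquad
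\|R_\infty\|_\infty\leq\frac{1+|\Phi(0)|}{r(|\Phi(1)|-|\Phi(0)|)}.
\]
\item[(c)] If all $|t_j|<1/r$, then
\[
\min_{R\in\mathcal R_{m-1}}\|R\|_2^2=\frac{r^{-2}-1}{|\Phi(1)|^2-1}.
\]
The minimum is attained by $R_2=W/W(1)$, where $W(\lambda)=\big(1-\Phi(\lambda)\overline{\Phi(1)}\big)/(1-\lambda/r^2)$.
\end{enumerate}
\end{lemma}

\medskip\noindent\textbf{Step 3: Optimizing over the frequency}

Call a scalar FIR filter $\kappa$ \emph{admissible} if $\kappa(\infty)=0$ and $\re\kappa>-1/2$ on $|z|\geq1$. Since $\re(1/\mu)\geq1/2$ for $|\lambda|\leq1$, $\lambda\neq1$, an admissible filter satisfies
\begin{equation}\label{nonzero}
1+\mu\kappa(z)\neq0\qquad(|z|\geq1,\ |\lambda|\leq1).
\end{equation}

\begin{lemma}\label{lem:scalar}\
\begin{enumerate}
\item[(a)] Let $h$ be analytic on $\Ext$, with $\re h>a$ and $h(\infty)=1/r$. If $\liminf_{s\downarrow1}|h(sz)|\geq\Gamma$ for almost every $z\in\Omega$, then $\Gamma\leq1/\gamma$.
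\item[(b)] For every $\gamma'>\gamma$ there is an admissible $\kappa$ with $|1+(1-r^2)\kappa|\geq r/\gamma'$ on $\Omega$.
\item[(c)] For every $\delta\in(0,1)$ there is an admissible $\kappa$ such that $|1+\mu\kappa(z)|\geq(1-\delta)(1+\kappa_*(1-r))$ for all $z\in\Omega$, all $r\in(0,1)$ and all $|\lambda|\leq r$.
\end{enumerate}
\end{lemma}

These steps lead to a bound that needs no assumption on $(A,B,C)$.

\begin{theorem}\label{thm:lower}
Consider the MAS \eqref{agent} with disturbances \eqref{dist}. Every scalable protocol \eqref{protocol} with $q$ scalars satisfies, for every $r\in(0,1)$,
\[
J_r(\K)\geq\frac{\gamma^{1+q/p}}{r}.
\]
If $p=1$, it also satisfies $M_r(\K)^2\geq(r^{-2}-1)/(\gamma^{-2(q+1)}-1)$.
\end{theorem}

\begin{proof}[The proof of Theorem \ref{thm:lower}]
Let $m=p+q$. By \eqref{dets}, $\det T=g/f$, where
\[
g=\det(zI-\A)\det(I-\mu L_{22}),\qquad f=\det(zI-\A)\det(I-\mu L).
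\]
Both are characteristic polynomials of matrices that are affine in $\lambda$. They are therefore polynomials in $(z,\lambda)$, monic in $z$. The displayed formulas show that
\[
\deg_\lambda g\leq q,\qquad \deg_\lambda f\leq m,\qquad g(z,1)=f(z,1).
\]
Divide $f$ and $g$ by their greatest common divisor, normalized to be monic in $z$. All these properties are preserved.

\emph{Location of the poles.} Since $f$ and $g$ are now coprime, $f(\cdot,\lambda)$ and $g(\cdot,\lambda)$ have a common root for only finitely many $\lambda$. The eigenvalues of the graphs $\G_{N,\rho}$ are dense in the unit disc. By Lemma \ref{lem:modes}(b), all roots of $f(\cdot,\lambda)$ thus lie in the open unit disc for a dense set of $\lambda$. Continuity of the roots of monic polynomials gives
\begin{equation}\label{stable}
f(z,\lambda)\neq0\qquad(|z|>1,\ |\lambda|\leq1).
\end{equation}
Whenever $f(z,0)\neq0$, write
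\[
\frac{f(z,\lambda)}{f(z,0)}=\prod_{j=1}^m(1-\lambda t_j(z)).
\]
The $t_j$, some of which may vanish, are the roots of the monic polynomial $t^mf(z,1/t)/f(z,0)$. As an unordered tuple they depend continuously on $z$. They tend to zero as $z\to\infty$, because $f$ is monic in $z$. By \eqref{stable}, $|t_j|<1$ on $\Ext$.

\emph{The geometric mean.} Consider the rational function
\begin{equation}\label{Psi}
\Psi(z)=\frac{f(z,r^2)}{r^mf(z,1)}=\prod_{j=1}^mh_j(z),\qquad
h_j=\frac{1-r^2t_j}{r(1-t_j)}=a+b\,\frac{1+t_j}{1-t_j}.
\end{equation}
On $\Ext$ each $h_j$ has real part greater than $a$. Using the principal logarithm, set
\[
h(z)=\exp\Big(\frac1m\sum_{j=1}^m\log h_j(z)\Big).
\]
This is a continuous $m$th root of the nonvanishing analytic function $\Psi$. Hence $h$ is analytic on $\Ext$, and $h(\infty)=1/r$. The logarithm maps the half-plane $\re h>a$ onto
\[
\{x+\ii y:\ |y|<\pi/2,\ x>\log a-\log\cos y\},
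\]
which is convex. Therefore $\re h>a$ on $\Ext$.

\emph{Boundary values.} Fix $z\in\Omega$ with $f(z,0)f(z,1)\neq0$. This excludes finitely many points. Then $|t_j(z)|\leq1$ by continuity, and $t_j(z)\neq1$. For these $t_j$ we have
\[
R=\frac{g(z,\cdot)}{f(z,\cdot)}\in\mathcal R_q,\qquad |\Phi(1)|=|\Psi(z)|=\lim_{s\downarrow1}|h(sz)|^m.
\]
We may assume $J_r(\K)<\infty$. Since $|\det T|\leq\|T\|^p$, Lemma \ref{lem:modes}(b) gives $|R|\leq J_r(\K)^p$ on a dense subset of $|\lambda|=r$, and thus on the whole circle. By Lemma \ref{lem:rational}(a), $|\Psi(z)|\geq(rJ_r(\K))^{-p}$. Lemma \ref{lem:scalar}(a) now yields $(rJ_r(\K))^{-p/m}\leq1/\gamma$, which is the first claim.

For $p=1$, the Riemann sums in Lemma \ref{lem:modes}(b) converge to $\|R\|_2^2$. Lemma \ref{lem:rational}(c) then gives $|\Psi(z)|^2\geq1+(r^{-2}-1)/M_r(\K)^2$. By Lemma \ref{lem:scalar}(a), the right side is at most $\gamma^{-2m}$. This is the second claim.
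\end{proof}

\begin{remark}
By \eqref{gammabounds}, $\gamma\to1$ as $r\to1$. Thus, for any $\alpha>0$, no scalable protocol \eqref{protocol} attenuates by a fixed factor less than one on all strongly connected graphs. For exactly known frequencies, \cite{source} obtains zero disagreement on all of them.
\end{remark}

\section{Scalable protocols attaining the limit}

Both designs below produce polynomials in
\[
X=\frac{\mu}{1+\mu\kappa(z)}.
\]
For admissible $\kappa$, \eqref{nonzero} shows that $X$ and $(1+\mu\kappa)^{-1}$ are bounded on $\Omega\times\{|\lambda|\leq1\}$. Put $t=\kappa/(1+\kappa)$. Then
\begin{equation}\label{tkappa}
|t|<1,\qquad 1+\mu\kappa=(1+\kappa)(1-\lambda t),\qquad
\frac{1-r^2t}{r(1-t)}=\frac{1+(1-r^2)\kappa}{r}.
\end{equation}
Consequently, for the filter of Lemma \ref{lem:scalar}(b), the function \eqref{blaschke} with $t_1=\cdots=t_m=t(z)$ satisfies
\begin{equation}\label{Phibounds}
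|\Phi(1)|\geq(\gamma')^{-m},\qquad |\Phi(0)|\leq r^m\qquad(z\in\Omega).
\end{equation}

\begin{lemma}\label{lem:approx}
Let $\kappa$ be an FIR filter. Let $g(z,\lambda)$ be a polynomial of degree at most $\ell$ in $\lambda$, with $g(z,1)=1$, whose coefficients are continuous and symmetric on $\Omega$. Then
\begin{equation}\label{expand}
\frac{g(z,\lambda)}{(1+\mu\kappa)^\ell}=1+\sum_{l=1}^\ell e_l(z)X^l
\end{equation}
with continuous symmetric $e_l$. Moreover, every continuous symmetric function on $\Omega$ is a uniform limit of FIR filters.
\end{lemma}

\begin{proof}
Expand $g$ in powers of $\mu$ and use $\mu^j/(1+\mu\kappa)^\ell=X^j(1-\kappa X)^{\ell-j}$. This gives \eqref{expand}.

By Mergelyan's theorem \cite[Theorem 20.5]{Rudin}, polynomials are dense in the continuous functions on a compact plane set with empty interior and connected complement. Since $\alpha<1$, this applies to $\Omega$ in the variable $z^{-1}$. When the target is symmetric, replacing the coefficients by their real parts does not increase the error.
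\end{proof}

\subsection{Protocol design for weakly unstable agents}

\begin{assumption}\label{ass1}\
\begin{enumerate}
\item[A1.1] $(A,B)$ is stabilizable and $(C,A)$ is detectable.
\item[A1.2] The agent is weakly unstable: $A$ has no eigenvalue of modulus greater than one.
\item[A1.3] $\operatorname{rank}\begin{pmatrix}zI-A&-B\\C&0\end{pmatrix}=n+p$ for every $z\in\Omega$.
\end{enumerate}
\end{assumption}

The relative degree is arbitrary, and the agent need not be minimum phase. Choose $K$ and $H$ such that $A-BK$ and $A-HC$ are Schur stable.

\medskip\noindent\textbf{Step 1: Choosing a baseline protocol}

Take any protocol $\K_0$ with $q_0$ scalars whose modal matrix is Schur stable for all $|\lambda|<1$. One choice, with $q_0=n$, is the collaborative protocol of \cite{book,source}:
\begin{equation}\label{baseline}
\left\{\begin{aligned}
\hat x_i(k+1)&=A\hat x_i-BK\hat\zeta_i+H(\zeta_i-C\hat x_i),\\
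\chi_i(k+1)&=(A-BK)\chi_i+A(\hat x_i-\hat\zeta_i),\\
u_i&=-K\chi_i,\qquad \eta_i=\chi_i.
\end{aligned}\right.
\end{equation}
We include the factor $A$ before $\hat x_i-\hat\zeta_i$, as in the proof and the numerical example of \cite{source}. In the coordinates $(x,\ x-\chi,\ \mu x-\hat x)$, the modal matrix is block triangular with diagonal blocks $A-BK$, $\lambda A$ and $A-HC$.

Under the assumptions of \cite[Theorem 1]{source}, we may instead take the protocol of that theorem. It is \eqref{baseline} applied to the agent with its internal-model pre-compensator, and it rejects the nominal frequencies exactly.

\medskip\noindent\textbf{Step 2: Adding an input that the baseline does not see}

Run $\K_0$ with its own messages, but with $\zeta_i^0$ in place of $\zeta_i$, and call its output $u_i^0$. Here
\begin{equation}\label{plug}
\left\{\begin{aligned}
s_i(k+1)&=(A-BK)s_i+Bv_i,& u_i&=u_i^0-Ks_i+v_i,\\
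\eta_{i,0}&=Cs_i,& \zeta_i^0&=\zeta_i-\hat\zeta_{i,0},
\end{aligned}\right.
\end{equation}
and $\hat\zeta_{i,l}=\sum_jd_{ij}(\eta_{i,l}-\eta_{j,l})$ for each additional message $\eta_{i,l}\in\R^p$.

\medskip\noindent\textbf{Step 3: Adding a cascade of $\ell$ messages}

With an admissible $\kappa$ and matrix FIR filters $V_l$, set
\begin{equation}\label{cascade}
\left\{\begin{aligned}
\eta_{i,1}&=-\kappa\hat\zeta_{i,1}+z^{-1}\zeta_i^0,\\
\eta_{i,l}&=-\kappa\hat\zeta_{i,l}+z^{-1}\hat\zeta_{i,l-1},\qquad l=2,\ldots,\ell,\\
v_i&=\textstyle\sum_{l=1}^\ell V_l\eta_{i,l}.
\end{aligned}\right.
\end{equation}
Realize the filters by shift registers. Since $\kappa(\infty)=0$, the result is a protocol $\K$ of the form \eqref{protocol} with $q_0+(\ell+1)p$ scalars.

\begin{theorem}\label{thm:general}
Let Assumption \ref{ass1} hold, and let $\ell\geq1$ and $\varepsilon>0$. The protocol \eqref{plug}--\eqref{cascade} is scalable. It achieves exact output synchronization, from all initial states, under every process disturbance and measurement noise for which $\K_0$ does. Moreover:
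\begin{enumerate}
\item[(a)] For a given $r$, the filters can be chosen so that $J_r(\K)\leq(\gamma^\ell+\varepsilon)J_r(\K_0)$.
\item[(b)] The filters can be chosen independently of $r$ so that $J_r(\K)\leq(\hat\gamma^\ell+\varepsilon)J_r(\K_0)$ for all $r\in(0,1)$.
\end{enumerate}
Consequently, there is a constant $c$, depending on the agent, $r$ and $\Omega$, such that
\[
\frac\gamma r\,\gamma^{q/p}\leq J_r^*(q)\leq c\,\gamma^{q/p}\qquad\text{for all }q\geq n+2p.
\]
\end{theorem}

\begin{proof}[The proof of Theorem \ref{thm:general}]
The variable $x_i-s_i$ obeys the agent's state equation with input $u_i^0$, including any process disturbance. Its output is $y_i^0=y_i-Cs_i$, and $\zeta_i^0=\sum_jd_{ij}(y_i^0-y_j^0)$. Thus $y^0$ is the output of a network controlled by $\K_0$ alone.

The remaining states form a cascade driven by $\zeta^0$. In mode $\lambda$, its characteristic polynomial is a power of $z$ times
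\[
(1+\mu\kappa)^{p\ell}\det(zI-A+BK).
\]
By \eqref{nonzero}, the cascade is Schur stable for $|\lambda|\leq1$. Lemma \ref{lem:modes}(a) gives scalability. If the outputs $y_i^0$ synchronize, then $\zeta^0\to0$. The disagreement of the cascade then tends to zero, and the outputs $y_i=y_i^0+Cs_i$ synchronize as well.

In mode $\lambda$, \eqref{cascade} gives $\eta_l=z^{-l}X^ly^0$. Let $T_0$ be the modal transfer matrix of $\K_0$, and let $P_K(z)=C(zI-A+BK)^{-1}B$. Then
\[
T=T_1T_0,\qquad T_1=I+\sum_{l=1}^\ell P_KV_lz^{-l}X^l.
\]
By A1.3, $P_K$ has full row rank on $\Omega$. It therefore has the continuous symmetric right inverse $P_K^\dagger=P_K^*(P_KP_K^*)^{-1}$. Given a function $R$ of the form \eqref{expand}, choose $V_l$ close to $z^le_lP_K^\dagger$ on $\Omega$, using Lemma \ref{lem:approx}. Then $T_1$ is as close as desired to $RI$, uniformly on $\Omega\times\{|\lambda|\leq1\}$. By Lemma \ref{lem:modes}(a) and von Neumann's inequality \eqref{vN},
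\[
J_r(\K)\leq J_r(\K_0)\max_{z\in\Omega,\,|\lambda|=r}\|T_1(z,\lambda)\|.
\]

For (a), take $\kappa$ from Lemma \ref{lem:scalar}(b) and $R=\Phi/\Phi(1)$, with $m=\ell$ and all $t_j=t(z)$. This has the form \eqref{expand} by \eqref{tkappa}. By \eqref{Phibounds}, $|R|\leq(\gamma')^\ell$ on $|\lambda|=r$. Choose $\gamma'$ close to $\gamma$.

For (b), take $\kappa$ from Lemma \ref{lem:scalar}(c) and $R=\lambda^\ell/(1+\mu\kappa)^\ell$. For every $r$ we have $|R|\leq(1-\delta)^{-\ell}\hat\gamma^\ell$ on $|\lambda|=r$. Since $\hat\gamma<1$, one small $\delta$ serves all $r$.

Finally, apply (a) with the baseline \eqref{baseline} and $\ell=\lfloor(q-n)/p\rfloor-1$, setting unused messages to zero. This gives the upper bound with $c=\gamma^{-2-n/p}J_r(\K_0)$, which is finite by Lemma \ref{lem:modes}(a). The lower bound is Theorem \ref{thm:lower}.
\end{proof}

\begin{remark}
With $\kappa=0$ and $R=\lambda^\ell$, the cascade reproduces the factor $r^\ell$ of \cite{VFL}. On fixed graphs, part (a) improves $r$ to the optimal value $\gamma$. By \eqref{four}, part (b) retains at least one quarter of the optimal exponent without using $r$.
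\end{remark}

\subsection{Protocol design for agents of relative degree one}

The preceding design spends $q_0+p$ scalars before the cascade starts. For the following agents this overhead can be removed, and the physical output serves as one more stage.

\begin{assumption}\label{ass2}\
\begin{enumerate}
\item[A2.1] The agent has one input and one output, and satisfies A1.1 and A1.2.
\item[A2.2] The eigenvalues of $A$ on the unit circle are simple and lie outside $\Omega$.
\item[A2.3] $CB\neq0$, and all zeros of $P(z)=C(zI-A)^{-1}B$ lie in the open unit disc.
\end{enumerate}
\end{assumption}

Let $\Lambda$ be the set of eigenvalues of $A$ on the unit circle. By A2.1 and A2.2 they are simple poles of $P$. For an admissible $\kappa$ and a small $\epsilon>0$, put
\[
\kappa_0(z)=\kappa(z)+\epsilon\sum_{z_0\in\Lambda}\frac{z_0}{z-z_0}.
\]
With scalar FIR filters $c_1,\ldots,c_q$, the protocol is
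\begin{equation}\label{siso}
\left\{\begin{aligned}
\xi_i&=\zeta_i-\textstyle\sum_{l=1}^qc_l\hat\zeta_{i,l},\\
\eta_{i,1}&=-\kappa\hat\zeta_{i,1}+z^{-1}\xi_i,\\
\eta_{i,l}&=-\kappa\hat\zeta_{i,l}+z^{-1}\hat\zeta_{i,l-1},\qquad l=2,\ldots,q,\\
u_i&=P^{-1}\big(-\kappa_0\xi_i+\textstyle\sum_{l=1}^qc_l\eta_{i,l}\big).
\end{aligned}\right.
\end{equation}
For $q=0$ the messages are absent. The transfer matrix from $(\zeta_i,\hat\zeta_i)$ to $(u_i,\eta_i)$ is real and proper, and it is strictly proper in $\eta_i$. Its poles lie in the open unit disc, because $P^{-1}$ vanishes on $\Lambda$. We use a minimal realization, which has the form \eqref{protocol} with $A_c$ Schur stable.

\begin{theorem}\label{thm:siso}
Let Assumption \ref{ass2} hold. For every $q\geq0$ and $r\in(0,1)$,
\[
\frac{\gamma^{q+1}}r\leq J_r^*(q)\leq(1+2r^{q+1})\frac{\gamma^{q+1}}r,
\qquad
M_r^*(q)^2=\frac{r^{-2}-1}{\gamma^{-2(q+1)}-1}.
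\]
In addition, for every $q\geq0$ and $\varepsilon>0$, a single scalable protocol with $q$ scalars satisfies $J_r(\K)\leq\hat\gamma^{q+1}/r+\varepsilon$ for all $r\in(0,1)$.
\end{theorem}

\begin{proof}[The proof of Theorem \ref{thm:siso}]
The lower bounds are those of Theorem \ref{thm:lower}. Let $m=q+1$, and consider \eqref{siso}.

\emph{Scalability.} Replace $y$ by $y'=y-\sum_lc_l\eta_l$ and $\zeta$ by $\xi$. This is a similarity transformation of $L(z)$. It makes $L$ lower triangular, with diagonal $(-\kappa_0,-\kappa,\ldots,-\kappa)$. By \eqref{dets},
\begin{equation}\label{char}
\det(zI-\A_\lambda)=\det(zI-A)\det(zI-A_c)(1+\mu\kappa_0)(1+\mu\kappa)^q.
\end{equation}
For $|z|\geq1$, $z\neq z_0$, we have $\re\big(z_0/(z-z_0)\big)\geq-1/2$. Thus $\re\kappa_0>-1/2$ on $\{|z|\geq1\}\setminus\Lambda$ when $\epsilon$ is small. For $|\lambda|<1$, \eqref{char} therefore has no zero in this set. At a point of $\Lambda$, the simple zero of $\det(zI-A)$ cancels the simple pole of $1+\mu\kappa_0$, leaving a nonzero value. Hence $\A_\lambda$ is Schur stable for all $|\lambda|<1$.

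\emph{Attainable responses.} In mode $\lambda$ we have $y'=w/(1+\mu\kappa_0)$ and $\eta_l=z^{-l}X^ly'$. Hence
\[
T=\frac1{1+\mu\kappa_0}\Big(1+\sum_{l=1}^qc_lz^{-l}X^l\Big).
\]
Since $\Lambda\cap\Omega=\emptyset$, $\kappa_0\to\kappa$ uniformly on $\Omega$ as $\epsilon\to0$. By Lemma \ref{lem:approx}, $T$ can therefore approximate, uniformly on $\Omega\times\{|\lambda|\leq1\}$, every function
\begin{equation}\label{targets}
R=\frac{g(z,\lambda)}{(1+\mu\kappa)^{m}},\qquad\deg_\lambda g\leq q,\quad g(z,1)=1,
\end{equation}
whose numerator has continuous symmetric coefficients. By \eqref{tkappa}, these include the functions $R_\infty$ and $R_2$ of Lemma \ref{lem:rational} with all $t_j=t(z)$.

\emph{Performance.} Take $\kappa$ from Lemma \ref{lem:scalar}(b), use \eqref{Phibounds}, and let $\gamma'\downarrow\gamma$. The target $R_2$ gives the stated value of $M_r^*(q)$. The target $R_\infty$ gives the second bound in
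\begin{equation}\label{minimum}
J_r^*(q)\leq\min\Big\{1,\ \frac xr\cdot\frac{1+s}{1-sx}\Big\},\qquad x=\gamma^m,\quad s=r^m.
\end{equation}
The first bound comes from $\kappa=0$ and $R=1$. If $x\geq r/(1+2s)$, then $1\leq(1+2s)x/r$. Otherwise $1-sx\geq(1+s)/(1+2s)$. In both cases the minimum is at most $(1+2s)x/r$.

For the last claim, take $\kappa$ from Lemma \ref{lem:scalar}(c) and $g=\lambda^q$ in \eqref{targets}. Then $|R|\leq(1-\delta)^{-m}\hat\gamma^m/r$ on $|\lambda|=r$. Since $\hat\gamma^m/r\leq1$, one small $\delta$ serves all $r$.
\end{proof}

\section{The cost of scalability}

Suppose now that the protocol only has to synchronize on $\mathbb{G}_r$, where its performance is evaluated. Let $J_r^\circ(q)$ be the infimum of $J_r$ over all such protocols with $q$ scalars.

\begin{theorem}\label{thm:price}
For every agent model, $J_r^\circ(q)\geq r^{(1+q/p)/\alpha}/r$. If Assumption \ref{ass2} holds and $A$ is Schur stable, then
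\[
\frac{r^{(q+1)/\alpha}}r\leq J_r^\circ(q)\leq3\,\frac{r^{(q+1)/\alpha}}r.
\]
\end{theorem}

\begin{proof}[The proof of Theorem \ref{thm:price}]
Define $f$, $t_j$ and $\Psi$ as in the proof of Theorem \ref{thm:lower}, with $m=p+q$. The graphs $\G_{N,\rho}$ with $\rho\leq r$ give \eqref{stable} for $|\lambda|\leq r$. Hence $|t_j|<1/r$ on $\Ext$. By \eqref{mobius}, the rational function $1/\Psi=r^mf(z,1)/f(z,r^2)$ is analytic and bounded by one on $\Ext$. Its value at infinity is $r^m$.

At all but finitely many $z\in\Omega$ we have $|t_j|\leq1/r$ and $t_j\neq1$. As before, Lemmas \ref{lem:modes}(b) and \ref{lem:rational}(a) give $|1/\Psi(z)|\leq(rJ_r(\K))^p$. Subharmonicity yields
\[
m\log r\leq\frac1{2\pi}\int_0^{2\pi}\log|1/\Psi(e^{\ii\theta})|\,d\theta\leq\alpha p\log(rJ_r(\K)),
\]
which is the lower bound.

For the upper bound, take the FIR filter $\vartheta$ constructed in the proof of Lemma \ref{lem:scalar}(b), and put
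\[
h=\exp\Big(\frac{\vartheta}{\vartheta(\infty)}\log\frac1r\Big).
\]
Then $h(\infty)=1/r$ and $|h|>1$ on $|z|\geq1$. On $\Omega$ we have $|h|>r^{-\beta/(2\vartheta(\infty))}$, and this bound can be made arbitrarily close to $r^{-1/\alpha}$. These properties persist when $h$ is replaced by a sufficiently long truncation of its series in $z^{-1}$.

Set $\kappa=(rh-1)/(1-r^2)$. This is an FIR filter with $\kappa(\infty)=0$. On $|z|\geq1$ we have $\kappa\neq-1$, because $h\neq r$. The two identities in \eqref{tkappa} and \eqref{mobius} give $|t|<1/r$ there. Thus $1+\mu\kappa\neq0$ for $|z|\geq1$ and $|\lambda|\leq r$.

Use this filter in \eqref{siso}, where now $\Lambda=\emptyset$. By \eqref{char}, $\A_\lambda$ is Schur stable for $|\lambda|\leq r$. Approximate $R_\infty$ on $\Omega\times\{|\lambda|\leq r\}$ as before, and use $|\Phi(0)|\leq1$. This gives the bound \eqref{minimum} for $J_r^\circ(q)$, with $x=r^{m/\alpha}$ and $s=1$. That minimum is at most $3x/r$.
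\end{proof}

For these agents, with $r$ and $q$ fixed and $\alpha\to0$, the scalable optimum is of order $\alpha^{q+1}$. Without scalability it is exponentially small in $1/\alpha$, although both are evaluated on the same graphs.

\section{Numerical examples}

The homogeneous example of \cite{source} has disturbance frequency $\pi/2$. Suppose this frequency is known within $\pm1\%$. Then $\Omega$ consists of two arcs and $\alpha=0.01$. The formulas above give the following factors per exchanged scalar for $p=1$.
\[
\begin{array}{l|cccc}
\text{mixing factor }r&0.5&0.9&0.99&0.999\\\hline
\text{scalable, design independent of }r\ \ (\hat\gamma)&0.030&0.22&0.75&0.969\\
\text{scalable, optimal}\ \ (\gamma)&0.010&0.071&0.47&0.908\\
\text{scalability not required}\ \ (r^{1/\alpha})&7.9\cdot10^{-31}&2.7\cdot10^{-5}&0.37&0.905
\end{array}
\]
Take $r=0.9$, so that $\gamma\approx0.07085$, and any agent satisfying Assumption \ref{ass2}, such as a single integrator. Theorem \ref{thm:siso} gives
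\[
J_r^*(1)>5.5\cdot10^{-3},\qquad J_r^*(2)<9.8\cdot10^{-4}.
\]
Thus two exchanged scalars are necessary and sufficient for a scalable protocol to reach a residual of $10^{-3}$. If the agent is Schur stable and scalability is dropped, Theorem \ref{thm:price} gives a residual below $10^{-4}$ without any message.

\section{Conclusion}

For linear time-invariant protocols on fixed graphs, and identical agents satisfying Assumption \ref{ass1}, the optimal scalable residual is of order $\gamma^{q/p}$. The factor $\gamma$ depends only on the mixing factor and on the measure of the frequency set. No increase in protocol order can overcome the lower bound. The upper bounds place no restriction on the filter order or on the gain at frequencies outside $\Omega$, and they assume an exact agent model. The optimum under such additional restrictions remains open.

\section*{Appendices}
\appendix

\section{The proof of Lemma \ref{lem:modes}}

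(a) Modulo synchronized states, the network has state matrix
\[
I\otimes\A+(I-\bar D)\otimes\mathcal B\mathcal C.
\]
Triangularizing $\bar D$ makes this matrix block triangular, with diagonal blocks $\A_\lambda$ for the eigenvalues $\lambda$ of $\bar D$. This proves both synchronization claims.

The steady-state response to \eqref{dist} in the quotient is $z^kT(z,\bar D)\bar w$. Here $F(\bar D)=\sum_j\bar D^j\otimes F_j$ for a matrix function $F(\lambda)=\sum_jF_j\lambda^j$ analytic near $|\lambda|\leq r$. The matrix form of von Neumann's inequality, a consequence of the Sz.-Nagy dilation theorem \cite{Paulsen}, states that
\begin{equation}\label{vN}
\|F(\bar D)\|\leq\max_{|\lambda|=r}\|F(\lambda)\|\qquad\text{whenever }\|\bar D\|\leq r.
\end{equation}
This gives the bound on $J_r$.

(b) Let $v$ be the Fourier vector with eigenvalue $\lambda_l$. Network states of the form $v\otimes x$ evolve according to $\A_{\lambda_l}$. Let $\mathcal C_1$ consist of the first $p$ rows of $\mathcal C$, and $\mathcal B_1$ of the first $p$ columns of $\mathcal B$. Since $v$ is not constant, synchronization implies $\mathcal C_1\A_{\lambda_l}^k\to0$, and the convergence is necessarily exponential. Therefore
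\[
T(z,\lambda_l)=I+(1-\lambda_l)\mathcal C_1(zI-\A_{\lambda_l})^{-1}\mathcal B_1
\]
has no pole in $|z|\geq1$. The response to $\bar w=v\otimes w_0$ approaches $z^kv\otimes T(z,\lambda_l)w_0$, so $\|T(z,\lambda_l)\|\leq J_r(\K)$ when $\rho=r$. Finally, $\nu$ is uniform, and each coefficient of the random vector $\bar w$ in the orthonormal Fourier basis has variance one. Parseval's identity gives the last claim. \qed

\section{The proof of Lemma \ref{lem:rational}}

(a) We may assume $\|R\|_\infty<\infty$. The rational function
\[
\frac{\lambda^{m-q}R(\lambda)}{\Phi(\lambda)}=\frac{r^m\lambda^{m-q}g(\lambda)}{\prod_j(\lambda-r^2\bar t_j)}
\]
has no pole in $|\lambda|>r$ or at infinity. On $|\lambda|=r$ it is bounded by $r^{m-q}\|R\|_\infty$, so it has no pole there either. Apply the maximum principle at $\lambda=1$.

(b) The polynomial $Q\cdot(\Phi-\Phi(0))$ has degree at most $m$ and vanishes at zero. Hence $R_\infty\in\mathcal R_{m-1}$. The bound follows from the triangle inequality, since $|\Phi(0)|<1<|\Phi(1)|$.

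(c) Direct substitution gives $\Phi(r^2)\overline{\Phi(1)}=1$. Thus $QW$ is a polynomial of degree at most $m-1$. Also
\[
W(1)=\frac{|\Phi(1)|^2-1}{r^{-2}-1}>0,
\]
so $R_2\in\mathcal R_{m-1}$. On $|\lambda|=r$ we have $\bar\Phi=1/\Phi$ and $\bar\lambda/r^2=1/\lambda$. For $R\in\mathcal R_{m-1}$, the mean of $R\overline W$ on this circle is therefore
\[
\frac1{2\pi\ii}\oint\frac{R(\lambda)}{\lambda-1}\,d\lambda-\frac{\Phi(1)}{2\pi\ii}\oint\frac{R(\lambda)}{\Phi(\lambda)(\lambda-1)}\,d\lambda.
\]
The first integrand is analytic inside the circle. The second is $O(\lambda^{-2})$ at infinity, and its only pole outside the circle is at $1$, with residue $1/\Phi(1)$. The mean thus equals $1$. Taking $R=R_2$ gives $\|W\|_2^2=W(1)$. The Cauchy--Schwarz inequality now gives $\|R\|_2^2\geq1/W(1)$, with equality for $R_2$. \qed

\section{The proof of Lemma \ref{lem:scalar}}

The tangent maps the strip $0<\re\vartheta<\pi/2$ conformally onto the right half-plane. For $\vartheta$ in this strip and $0<\sigma<\pi/2$,
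\[
a+a\tan\sigma\tan\vartheta=\frac a{\cos\sigma}\cdot\frac{\cos(\vartheta-\sigma)}{\cos\vartheta},
\]
and $|\cos(\vartheta-\sigma)|^2-|\cos\vartheta|^2=\sin\sigma\,\sin(2\re\vartheta-\sigma)$. Therefore
\begin{equation}\label{lens}
|a+a\tan\sigma\tan\vartheta|\geq\frac a{\cos\sigma}\quad\Longleftrightarrow\quad\re\vartheta\geq\frac\sigma2.
\end{equation}

(a) Suppose $\Gamma>1/\gamma=a/\cos\beta$. Choose $\sigma\in(\beta,\pi/2)$ with $a/\cos\sigma<\Gamma$. Write $h=a+a\tan\sigma\tan\vartheta$, with $\vartheta$ analytic from $\Ext$ into the strip. The positive harmonic function $\re\vartheta$ has radial lower limit at least $\sigma/2$ almost everywhere on $\Omega$, by \eqref{lens}. The mean value property and Fatou's lemma give $\vartheta(\infty)\geq\alpha\sigma/2$, where $\vartheta(\infty)$ is real. Since $h(\infty)=a+b$,
\[
\frac ba=\tan\sigma\tan\vartheta(\infty)\geq\tan\sigma\tan\frac{\alpha\sigma}2>\tan\beta\tan\frac{\alpha\beta}2=\frac ba.
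\]
This is a contradiction.

(b) For small $\tau>0$, consider on the unit circle the function
\[
\tau+\frac\beta2\max\Big\{0,\ 1-\frac{\operatorname{dist}(z,\Omega)}\tau\Big\}.
\]
It is continuous and symmetric, takes values in $(0,\pi/2)$, and exceeds $\beta/2$ on $\Omega$. Since $\Omega$ is closed, its mean tends to $\alpha\beta/2$ from above as $\tau\to0$. A Fej\'er mean of sufficiently high order has the same mean and satisfies the same strict inequalities. That Fej\'er mean is the real part of an FIR filter $\vartheta$. Hence
\[
0<\re\vartheta<\frac\pi2\ \text{ on }|z|\geq1,\qquad
\re\vartheta>\frac\beta2\ \text{ on }\Omega,\qquad
\vartheta(\infty)\downarrow\frac{\alpha\beta}2\ \text{ as }\tau\downarrow0.
\]
Let $\varphi=\tan\vartheta/\tan\vartheta(\infty)$. Then $\re\varphi>0$ on $|z|\geq1$ and $\varphi(\infty)=1$. With $s=\tan(\alpha\beta/2)/\tan\vartheta(\infty)\in(0,1)$, equation \eqref{gamma} gives
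\[
a+b\varphi=(1-s)a+s(a+a\tan\beta\tan\vartheta).
\]
The first term is positive and the second has positive real part. By \eqref{lens}, $|a+b\varphi|\geq s/\gamma$ on $\Omega$. Choose $\tau$ so that $s/\gamma>1/\gamma'$.

Let $\kappa$ be a long truncation of the series of $(\varphi-1)/2$ in $z^{-1}$, which converges uniformly on $|z|\geq1$. Then $\kappa$ is admissible. The claim follows from $a+b(1+2\kappa)=(1+(1-r^2)\kappa)/r$.

(c) Choose a smooth symmetric function on the unit circle with values in $(0,\pi/2]$, equal to $\pi/2$ on $\Omega$, and with mean close to $\pi\alpha/2$. It is the real part of a symmetric function $\vartheta$ that is analytic on $\Ext$ and smooth up to the boundary. Put $\varphi=\sin\vartheta/\sin\vartheta(\infty)$. Then $\re\varphi>0$ on $|z|\geq1$ and $\varphi(\infty)=1$. On $\Omega$,
\[
\varphi=\frac{\cosh(\im\vartheta)}{\sin\vartheta(\infty)}\geq\frac1{\sin\vartheta(\infty)}.
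\]
The series of $(\varphi-1)/2$ converges uniformly on $|z|\geq1$. If the mean is close enough to $\pi\alpha/2$, a long truncation is therefore an admissible $\kappa$ with the following property: for each $z\in\Omega$, there is a real $\kappa'\geq\kappa_*$ with $|\kappa(z)-\kappa'|\leq\delta/2$. For $|\lambda|\leq r$ we have $|\mu|\leq2$ and $\re\mu\geq1-r$. Hence
\[
|1+\mu\kappa(z)|\geq1+\kappa'\re\mu-\delta\geq(1-\delta)\big(1+\kappa_*(1-r)\big).
\]
This proves (c). \qed

\end{document}
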